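\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\algbox}[1]{\medskip\noindent\fbox{\begin{minipage}{0.96\linewidth}#1\end{minipage}}\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{List-Decodable Mean Estimation without Moment Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable mean estimation, an $\alpha$-fraction of a dataset in $\R^d$ comes from a distribution $D$, the rest is arbitrary, and one seeks a short list containing a good estimate of the mean of $D$. Bounded covariance permits error $\Theta(\alpha^{-1/2})$. Bounded higher moments permit polynomially smaller error, but the published algorithms that achieve this without a loss in the dimension either take time exponential in $d$ or need a certificate for the moment bounds.

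We remove the need for a certificate for two broad classes of distributions, with running time $2^{\tilde O(d^{\gamma})}$ for an \emph{arbitrarily small} constant $\gamma>0$. If $D$ has identity covariance and bounded fourth moments, we obtain the optimal error $O(\alpha^{-1/4})$. If $D$ is symmetric about its mean, with unknown covariance and bounded $t$-th moments, we obtain error $\alpha^{-O(1/t)}$. The list has size $O(1/\alpha)$, and for fixed $t$ the sample size is polynomial. The main tool is a spectral algorithm that finds a direction with a large moment whenever the flattened moment matrix dominates a rank-one term of product form.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When outliers form the majority of a dataset, they can imitate the inliers several times over, so no single estimate can be trusted. List-decodable learning~\cite{BBV08,CSV17} asks instead for a few candidates, one of which is accurate. For mean estimation with an $\alpha$-fraction of inliers of bounded covariance, Charikar, Steinhardt and Valiant~\cite{CSV17} obtained error $\tilde O(\alpha^{-1/2})$ in polynomial time. Diakonikolas, Kane and Kongsgaard~\cite{DKK20} matched this with a spectral multi-filter, and faster algorithms appear in~\cite{CMY20,DKKLT21,DKKLT22}.

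The rate $\alpha^{-1/2}$ is optimal if nothing more is assumed. With bounded $t$-th moments, the optimal rate drops to $\Theta_t(\alpha^{-1/t})$~\cite{DKS18}. Efficient algorithms benefit from this when the inliers are Gaussian~\cite{DKS18} or, more generally, when their moment bounds have a low-degree sum-of-squares certificate~\cite{KSS18,HL18}. Such certificates exist under a Poincar\'e inequality~\cite{KSS18} and for all subgaussian distributions~\cite{DHPT25}; see~\cite{Sto26} for log-concave distributions. All of these conditions force exponentially decaying tails.

For heavy-tailed data the natural hypothesis is a moment bound by itself. Whether algorithms can exploit such a bound is a central question in robust statistics~\cite{HL19,DHPT25,HT26}. Certifying it amounts to approximating a $2\to t$ matrix norm, a problem tied to small-set expansion and to quantum separability~\cite{BBHKSZ12}. Hopkins and Tiegel~\cite{HT26} recently gave certificates that lose a factor $d^{1/4-1/(2t)}$, which yields list-decoding error $O(d^{1/4-1/(2t)}\alpha^{-2/t})$. The approximation algorithms of~\cite{BGGLT17} that run in time $2^{\tilde O(d^\gamma)}$ also lose a polynomial in $d$. As noted in~\cite{HT26}, the available route to a constant factor has been exhaustive search.

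With a minority of outliers, the difficulty disappears if the covariance is known: it is then enough to match second moments~\cite{DKP20}. With a majority of outliers this is no longer enough. The adversary can give the whole dataset mean zero and identity covariance while the inlier mean lies at distance $\Omega(\alpha^{-1/2})$ from the origin. The question therefore arises already for isotropic distributions with bounded fourth moments.

\subsection{Our Contributions}

We work in the following model, with $d\ge2$ throughout.

\begin{definition}[List-Decodable Mean Estimation under Bounded Moments]
For even $t$, a distribution $D$ on $\R^d$ with mean $\mu$ has \emph{$(t,\sigma)$-bounded moments} if $\E_{x\sim D}[(u\cdot(x-\mu))^t]\le\sigma^t$ for every unit vector $u$. The input consists of $\sigma$, a number $0<\alpha<1/2$, and a multiset $T$ of $n$ points that contains $\lceil\alpha n\rceil$ independent samples from $D$. The other points are arbitrary and may depend on these samples. The \emph{error} of an output list is the distance from $\mu$ to its nearest element.
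\end{definition}

Below, $C$ is a sufficiently large universal constant, $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\log d$.

\begin{theorem}[Known Covariance]\label{thm:cov}
Let $0<\gamma\le1$ and $n=\lceil d^{C}/\alpha\rceil$, and suppose that $D$ has $(4,\sigma)$-bounded moments. Given a matrix $\Sigma$ with $\|\Sigma-\Cov[D]\|_F\le\sigma^2/\sqrt\alpha$, one can compute in time $\poly(n)+2^{\tilde O(d^\gamma)}$ a list of at most $4/\alpha$ vectors whose error, with probability at least $0.99$, is
\[
O\bigl(2^{1/\gamma}\,\sigma\,\alpha^{-1/4}\bigr).
\]
\end{theorem}

\begin{theorem}[Symmetric Distributions]\label{thm:sym}
Let $0<\gamma\le1$, $t\in\{6,10,14,\dots\}$ and $n=\lceil d^{Ct}/\alpha\rceil$. Suppose that $D$ has $(t,\sigma)$-bounded moments and is symmetric about its mean or, more generally, that its central moments of odd order at most $t/2$ vanish. Without knowing the covariance of $D$, one can compute in time $\poly(n)+2^{\tilde O(t^2d^\gamma)}$ a list of at most $4/\alpha$ vectors whose error, with probability at least $0.99$, is
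\[
O\bigl(t^{1/\gamma}\,\sigma\,\alpha^{-2/(t+2)}\bigr).
\]
\end{theorem}

\paragraph{Discussion}
Neither error bound depends on $d$, and lowering $\gamma$ changes only the leading constant. For fixed $\gamma$ and $d\gg1/\alpha$, the error in Theorem~\ref{thm:cov} is optimal up to a constant factor, even for unbounded algorithms (Appendix~\ref{app:lower}). In Theorem~\ref{thm:sym}, symmetry means only that $x-\mu$ and $\mu-x$ have the same law; the coordinates may depend on each other in any way. For a symmetric distribution with subexponential tails of constant scale, we may take $t=\Theta(\log(1/\alpha))$ and $\sigma=O(t)$, which gives error $(\log(2/\alpha))^{O(1/\gamma)}$.

The results have two limitations. The running time is not polynomial. Also, distributions that are skewed and at the same time have unknown covariance are not covered.

\paragraph{Application to Learning Mixture Models}
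Our algorithm is deterministic, and one output list serves every subset of the data that is a legitimate set of inliers (Theorem~\ref{thm:main}). Consider a mixture of $k$ symmetric distributions with $(t,\sigma)$-bounded moments and different unknown covariances, in which each component supplies an $\Omega(1/k)$-fraction of the data and the remaining points are arbitrary. From $k^2d^{O(t)}$ points we obtain $O(k)$ vectors that approximate all component means to within $O_{t,\gamma}(\sigma k^{2/(t+2)})$. Second moments alone give $O(\sigma\sqrt k)$.

\paragraph{Technical Overview}
We describe the case of identity covariance and $\sigma=O(1)$. Let $c$ be a guess for the mean, and write $\mu-c=Rv$ with $v$ a unit vector. If $R\gg\alpha^{-1/4}$, the data have a large fourth moment about $c$ in direction $v$. A filter would like to find some direction with a large fourth moment, but in general this is the $2\to4$ norm problem.

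Our instances have extra structure. Averaged over the inliers, the tensor $(x-c)^{\otimes2}-I$ equals $R^2\,v\otimes v$. By Cauchy--Schwarz, the $d^2\times d^2$ matrix $\Omega$ of fourth moments, after a harmless regularization, satisfies
\[
\Omega\succeq L\,(v\otimes v)(v\otimes v)^T\qquad\text{with $L$ of order $\alpha R^4$}.
\]
We call this a \emph{spike} of height $L$. It is stronger than having fourth moment $L$ in direction $v$, because it makes $\ln\Omega$ large at $v\otimes v$, and not only $\Omega$. For symmetric distributions, an odd polynomial identity produces a spike in a higher moment matrix.

The top eigenvectors of $\Omega$ may be far from product tensors, so they need not reveal the spike. We instead place a copy of $\R^d$ at every vertex of an $\ell$-dimensional hypercube, let $\ln\Omega$ act on every edge, and call the sum $H$. The spike contributes $\ln L$ per edge to $\ln\tr e^H$. In the other direction, we build the cube one dimension at a time and extract explicit candidate directions along the way. If all candidates have fourth moment at most $\lambda$, then $\ln\tr e^H$ is at most $\ln\lambda$ per edge plus $\ln d$ per vertex. There are $\ell/2$ edges per vertex, so $\lambda\ge L\,d^{-2/\ell}$. A cube with $d^\gamma$ vertices therefore loses only the constant $4^{1/\gamma}$.

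The extraction step is a constructive form of the standard proof that hypercontractive norms and separable measurements are multiplicative; see~\cite{HM13}. Charging $\ln d$ to each tensor factor is familiar from monogamy of entanglement~\cite{BCY11}. The closest algorithmic precedent is the $2^{\tilde O(\sqrt d)}$-time algorithm of Barak, Kothari and Steurer~\cite{BKS17} for best separable state with perfect completeness. It rounds a sum-of-squares relaxation, and it addresses a different regime: general measurements, and approximation ratios close to one.

To use the spike we must preserve it. Deleting a small fraction of the inliers can change their covariance substantially in Frobenius norm, so an ordinary filter is unsuitable. We instead give each point the weight $1/s(x)$, where $s$ is an average of one-dimensional scores that is improved against the objective $\sum_x\ln s(x)$. This is the vertex direction method for mixture likelihoods; see~\cite{Lin83}. The weights can be undone on the inliers at a cost equal to their average score. The result is a seminorm with two properties: the inliers are concentrated in it, and if $c$ is close to $\mu$ in this seminorm then $\|c-\mu\|_2=O(\alpha^{-1/4})$.

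Finally, we use these seminorms to move $c$ toward $\mu$. As in the multi-filters of~\cite{DKS18,DKK20}, we branch when the data suggest several locations. A weighted majority argument~\cite{LW94} shows that the correct branch departs from the default choice only $O(\log(1/\alpha))$ times, with no logarithmic loss in the error.

\section{Preliminaries}

\paragraph{Notation.}
We write $\lg$ for the binary logarithm and $\E_S$ for the average over $x$ in a multiset $S$. Tensors are treated as vectors, so $\|A\|_2$ is the Euclidean (Frobenius) norm of a tensor $A$. The map $\Sym$ averages a tensor over all permutations of its factors; it does not increase $\|\cdot\|_2$. For a positive definite matrix $\Omega$, put
\[
\|Y\|_{\Omega^{-1}}=\sqrt{Y^T\Omega^{-1}Y}=\max\{Y\cdot A: A^T\Omega A\le1\}.
\]
The moment order is $t=2m$. For a distribution $\nu$ on unit vectors, put
\[
\|y\|_\nu=\bigl(\E_{u\sim\nu}[(u\cdot y)^{2m}]\bigr)^{1/(2m)}.
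\]
This is a seminorm, and $\|y\|_\nu\le\|y\|_2$. Running times count real arithmetic operations, with a spectral decomposition charged polynomial cost.

\paragraph{Standard facts.}
The Golden--Thompson inequality~\cite{Gol65,Tho65} states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric matrices $A,B$. One can construct in polynomial time a multiset $\mathcal Z\subseteq\{\pm1\}^d$ of size $O(d^2)$ whose coordinates are uniform and $4$-wise independent~\cite{ABI86}. It satisfies $\E_{z\in\mathcal Z}[zz^T]=I$ and $\E_{z\in\mathcal Z}[(z\cdot y)^4]\le3\|y\|_2^4$ for all $y$.

\section{Algorithm and Analysis}

Section~\ref{sec:setup} reduces both theorems to one deterministic statement. Section~\ref{sec:spike} gives the spectral routine, and Section~\ref{sec:reweight} turns it into a test for a proposed mean. Section~\ref{sec:main} contains the main algorithm, and Section~\ref{sec:time} bounds its running time.

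\subsection{Setup and Main Theorem}\label{sec:setup}

We treat two cases together.
\begin{itemize}
\item \emph{Known covariance:} $m=r=2$, and the algorithm is given a matrix $0\preceq\Sigma\preceq I$.
\item \emph{Symmetric:} $m=2r-1$ for an integer $r\ge2$.
\end{itemize}
In both cases $r\le m\le2r$. Let $\eta=\frac15(4d)^{-m/2}$.

\begin{definition}[Representative set]\label{def:rep}
A multiset $S\subset\R^d$ is \emph{representative} for $\mu\in\R^d$ if the following hold.
\begin{enumerate}[(i)]
\item $\E_S[(u\cdot(x-\mu))^{2m}]\le1$ for all unit vectors $u$.
\item $\|\E_S[(x-\mu)^{\otimes j}]\|_2\le\eta$ for all odd $j\le m$.
\item In the known covariance case, $\|\E_S[(x-\mu)^{\otimes2}]-\Sigma\|_2\le\alpha^{-1/2}$.
\end{enumerate}
A multiset $T$ is \emph{$\alpha$-good} for $\mu$ if it contains such an $S$ with $|S|\ge\alpha|T|$.
\end{definition}

For $|T|=n$, condition (i) has three consequences:
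\begin{equation}\label{eq:basic}
\min_{x\in S}\|x-\mu\|_2\le\sqrt d,\qquad
\max_{x\in S}\|x-\mu\|_2\le\sqrt n,\qquad
\E_S\bigl[\|x-\mu\|_\nu^{2m}\bigr]\le1\ \text{ for every }\nu.
\end{equation}
For the first, sum the second moments of the coordinates. For the second, take $u$ parallel to $x-\mu$. For the third, average (i) over $u\sim\nu$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $|T|=n\ge d$ and let $\ell\ge1$ be an integer. The algorithm \textsc{List-Decode} runs in time $n^{O(m^{\ell-1}+m+\log(1/\alpha))}$ and outputs at most $2/\alpha$ vectors. For every $\mu$ for which $T$ is $\alpha$-good, one of them is within distance $O(d^{1/\ell}\alpha^{-1/(2r)})$ of $\mu$.
\end{theorem}

\paragraph{Sample Complexity.}
Truncation supplies a representative set using no moments beyond order $2m$.

\begin{lemma}\label{lem:sample}
Let $D$ have mean $\mu$ and $(2m,1/2)$-bounded moments, and let its central moments of odd order at most $m$ vanish. If $m=2$, assume also that $\|\Sigma-\Cov[D]\|_F\le1/(4\sqrt\alpha)$. There is a universal constant $C'$ such that, with probability at least $1-\delta$, a sample of size $N\ge d^{C'm}/\delta$ contains a representative set for $\mu$ of size at least $N/2$.
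\end{lemma}

\begin{proof}
Write $\xi=x-\mu$. Minkowski's inequality gives $\E\|\xi\|_2^{2m}\le d^m$. Let $\epsilon=\eta/8$ and define $\tau\ge1$ by $\tau^m=d^m/\epsilon$. For $0\le j\le m$,
\[
\E\bigl[\|\xi\|_2^j\,\mathbf 1\{\|\xi\|_2>\tau\}\bigr]\le d^m/\tau^{2m-j}\le\epsilon.
\]
Let $S$ consist of the samples with $\|\xi\|_2\le\tau$, and put $A_j=\frac1N\sum_{x\in S}\xi^{\otimes j}$. For $0\le j\le2m$ we have $\E\|A_j-\E A_j\|_2^2\le\tau^{4m}/N$. By Chebyshev's inequality, all these deviations are at most $\epsilon$, except with probability $(2m+1)\tau^{4m}/(N\epsilon^2)\le\delta$.

On this event, $\|A_j-\E[\xi^{\otimes j}]\|_2\le2\epsilon$ for $j\le m$. In particular, $A_0=|S|/N\ge1-2\epsilon\ge1/2$. Also $A_{2m}\cdot u^{\otimes2m}\le2^{-2m}+\epsilon\le1/2$ for unit $u$. Since $\E_S[\xi^{\otimes j}]=A_j/A_0$, conditions (i) and (ii) follow. If $m=2$, then
\[
\|A_2/A_0-\Cov[D]\|_2\le2(2\epsilon+2\epsilon\sqrt d)\le\eta\sqrt d\le1/2,
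\]
and (iii) follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cov} and~\ref{thm:sym}]
Divide the data by $2\sigma$. In the known covariance case, divide $\Sigma$ by $4\sigma^2$ and project it in Frobenius norm onto $\{0\preceq\Sigma\preceq I\}$. This convex set contains the rescaled covariance, so the distance to it does not increase. By Lemma~\ref{lem:sample}, $T$ is $(\alpha/2)$-good with probability at least $0.99$.

If $\alpha\le d^{-r}$, then by~\eqref{eq:basic} some point of $T$ is within $\sqrt d\le\alpha^{-1/(2r)}$ of $\mu$. Applying the list reduction of Appendix~\ref{app:reduce} to the list $T$ finishes the job in time $\poly(n)$.

Otherwise $n=d^{O(m)}$ and $\log(1/\alpha)=O(m\log d)$. Apply Theorem~\ref{thm:main} with parameter $\alpha/2$ and $\ell=1+\lfloor\gamma\log_md\rfloor$. Then $m^{\ell-1}\le d^\gamma$ and $d^{1/\ell}\le m^{1/\gamma}$, which gives the stated time and leading constant. Finally, $1/(2r)$ equals $1/4$ in the first case and $2/(t+2)$ in the second.
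\end{proof}

\subsection{Finding a Heavy Direction}\label{sec:spike}

For a list $\mathcal P=(P_1,\dots,P_N)$ of positive semidefinite $d\times d$ matrices, define
\[
h(u)=\sum_{j=1}^N(u^TP_ju)^m,\qquad \Omega=\sum_{j=1}^NP_j^{\otimes m}.
\]
We assume $\Omega\succ0$. For $J=(j_1,\dots,j_a)\in[N]^a$, write $P_J=P_{j_1}\otimes\dots\otimes P_{j_a}$.

Attach one tensor factor $\R^d$ to each point of the grid $[m]^i$. The grid has $im^{i-1}$ axis-parallel lines, each with $m$ points. Let $H_i$ be the sum, over these lines, of the operator that acts as $\ln\Omega$ on the factors of the line and as the identity elsewhere. The order of the factors on a line is irrelevant, since $\Omega$ is invariant under permuting them. For $i=0$ there is one factor and $H_0=0$.

\algbox{
\textbf{Algorithm} \textsc{HeavyDirection}

Input: $\mathcal P=(P_1,\dots,P_N)$ with $\Omega\succ0$, and an integer $\ell\ge1$
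\begin{enumerate}[1.]
\item For $i=0,\dots,\ell-1$, with $k=m^i$:
\begin{enumerate}[(a)]
\item Compute $\rho_i=e^{H_i}/\tr e^{H_i}$, and fix an order of its $k$ tensor factors.
\item For every $0\le a<k$ and $J\in[N]^a$, compute the symmetric $d\times d$ matrix $B_{i,J}$ such that
\[
\tr(B_{i,J}Q)=\tr\bigl(\rho_i\,(P_J\otimes Q\otimes I^{\otimes(k-a-1)})\bigr)\quad\text{for all symmetric }Q.
\]
\item Add an orthonormal eigenbasis of every $B_{i,J}$ to the set of candidates.
\end{enumerate}
\item Return a candidate $u$ that maximizes $h(u)$.
\end{enumerate}
}

\begin{theorem}\label{thm:spike}
The unit vector $u$ returned by \textsc{HeavyDirection} satisfies
\[
h(u)\cdot\|v^{\otimes m}\|_{\Omega^{-1}}^2\ \ge\ d^{-m/\ell}\qquad\text{for every unit vector }v.
\]
Equivalently, if $\Omega\succeq L\,v^{\otimes m}(v^{\otimes m})^T$ for some unit vector $v$, then $h(u)\ge L\,d^{-m/\ell}$.
\end{theorem}

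Write $\lambda=h(u)$. We first show that the candidates control $\rho_i$, however its tensor factors are correlated.

\begin{claim}\label{clm:peel}
For $0\le i<\ell$ and $k=m^i$, we have $\sum_{J\in[N]^k}\tr(\rho_iP_J)^m\le\lambda^k$.
\end{claim}

\begin{proof}
For $0\le a\le k$, let
\[
F_a=\sum_{J\in[N]^a}\tr\bigl(\rho_i(P_J\otimes I^{\otimes(k-a)})\bigr)^m.
\]
Then $F_0=1$, and it suffices to prove $F_{a+1}\le\lambda F_a$ for $a<k$.

Fix $J\in[N]^a$. The matrix $B=B_{i,J}$ is positive semidefinite, because $\tr(BQ)\ge0$ whenever $Q\succeq0$. Thus $B=\sum_e\beta_eu_eu_e^T$, where $\beta_e\ge0$ and each $u_e$ is a candidate. The triangle inequality in $\ell_m$ gives
\[
\Bigl(\sum_j\tr(BP_j)^m\Bigr)^{1/m}\le\sum_e\beta_e\,h(u_e)^{1/m}\le\lambda^{1/m}\tr B.
\]
Raise this to the power $m$ and sum over $J$. The left side becomes $F_{a+1}$ and the right side becomes $\lambda F_a$.
\end{proof}

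\begin{proof}[Proof of Theorem~\ref{thm:spike}]
Let $Z_i=\tr e^{H_i}$, so $Z_0=d$. Fix $i<\ell$ and let $k=m^i$. The last coordinate splits $[m]^{i+1}$ into $m$ slices, each a copy of $[m]^i$. Write $H_{i+1}=H'+H''$, where $H'$ collects the lines inside the slices and $H''$ collects the $k$ lines in the last direction.

The slices are disjoint, so $e^{H'}=Z_i^m\rho_i^{\otimes m}$. The lines of $H''$ are also disjoint, so $e^{H''}$ is a tensor product of $k$ copies of $\Omega$. Expanding each copy and grouping the factors by slice gives $e^{H''}=\sum_{J\in[N]^k}P_J^{\otimes m}$. By Golden--Thompson and Claim~\ref{clm:peel},
\[
Z_{i+1}\le\tr(e^{H'}e^{H''})=Z_i^m\sum_{J\in[N]^k}\tr(\rho_iP_J)^m\le Z_i^m\lambda^{m^i}.
\]
Induction on $i$ yields
\begin{equation}\label{eq:upper}
\ln Z_\ell\le m^\ell\ln d+\ell m^{\ell-1}\ln\lambda.
\end{equation}

For a lower bound, let $V=v^{\otimes m}$. Jensen's inequality in an eigenbasis of $\Omega$ gives $V^T(\ln\Omega)V\ge-\ln(V^T\Omega^{-1}V)$. Now $\ln Z_\ell$ is at least the top eigenvalue of $H_\ell$, and hence at least the quadratic form of $H_\ell$ at $v^{\otimes m^\ell}$. Each line contributes $V^T(\ln\Omega)V$ to that form, so
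\begin{equation}\label{eq:lower}
\ln Z_\ell\ge-\ell m^{\ell-1}\ln\|V\|_{\Omega^{-1}}^2.
\end{equation}
Combining~\eqref{eq:upper} and~\eqref{eq:lower} and dividing by $\ell m^{\ell-1}$ gives $\ln\lambda+\ln\|V\|_{\Omega^{-1}}^2\ge-(m/\ell)\ln d$. The second formulation holds because $\Omega\succeq LVV^T$ exactly when $L\|V\|_{\Omega^{-1}}^2\le1$.
\end{proof}

\subsection{Basic Reweighting}\label{sec:reweight}

Given a proposed mean $c$, the next routine reweights the data until \textsc{HeavyDirection} no longer finds a large moment. It returns the distribution of the directions it used. For a unit vector $u$, define
\[
\phi_u(x)=\bigl(1+(u\cdot(x-c))^2\bigr)^m,\qquad Q_x=I+(x-c)(x-c)^T,
\]
so that $\phi_u(x)=(u^TQ_xu)^m$.

\algbox{
\textbf{Algorithm} \textsc{Reweight}

Input: $T\subset\R^d$ with $|T|=n$, a point $c$, and $\ell$ (and $\Sigma$ in the known covariance case)
\begin{enumerate}[1.]
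\item Let $T_c=\{x\in T:\|x-c\|_2\le2\sqrt n\}$, $\Gamma=(1+4n)^m$ and $\theta=1/(8\Gamma)$. Let $\nu$ be the point mass at any unit vector.
\item\label{step:list} Put $s(x)=\E_{u\sim\nu}[\phi_u(x)]$. Let $\mathcal P$ consist of
\begin{enumerate}[(a)]
\item the identity matrix;
\item the matrices $(n\,s(x))^{-1/m}Q_x$ for $x\in T_c$;
\item in the known covariance case only, the matrices $|\mathcal Z|^{-1/2}\,\Sigma^{1/2}zz^T\Sigma^{1/2}$ for $z\in\mathcal Z$.
\end{enumerate}
\item Let $u=\textsc{HeavyDirection}(\mathcal P,\ell)$. If $h(u)\le6$, return $\nu$.
\item Replace $\nu$ by $(1-\theta)\nu+\theta\delta_u$, where $\delta_u$ is the point mass at $u$, and go to Step~2.
\end{enumerate}
}

Item (a) ensures that $\Omega\succeq I$, so the call in Step~3 is legal.

\begin{lemma}\label{lem:stop}
\textsc{Reweight} returns after at most $16\Gamma\ln\Gamma$ updates.
\end{lemma}

\begin{proof}
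On $T_c$ we have $1\le\phi_u\le\Gamma$, so $\Phi=\frac1n\sum_{x\in T_c}\ln s(x)$ lies in $[0,\ln\Gamma]$. Consider an update, and let $y_x=\phi_u(x)/s(x)\le\Gamma$. Items (a) and (c) contribute at most $1+3$ to $h(u)$, so $\frac1n\sum_{x\in T_c}y_x>2$. The update multiplies $s(x)$ by $1-\theta+\theta y_x$. Since $\theta$ and $\theta y_x$ are at most $1/8$,
\[
\ln(1-\theta+\theta y_x)\ge\ln(1-\theta)+\ln(1+\theta y_x)\ge-\tfrac87\theta+\tfrac89\theta y_x.
\]
Hence $\Phi$ grows by at least $(\frac{16}9-\frac87)\theta\ge\theta/2$.
\end{proof}

The following lemma is the link between the spectral routine and the estimation problem.

\begin{lemma}\label{lem:test}
Suppose that $T$ is $\alpha$-good for $\mu$ and that $\|c-\mu\|_2\le\sqrt d$. If \textsc{Reweight} returns $\nu$ on input $c$, then
\[
\|c-\mu\|_2\le4\,(2+\|c-\mu\|_\nu)^2\,d^{1/\ell}\,\alpha^{-1/(2r)}.
\]
\end{lemma}

The idea is to write $v^{\otimes m}$, where $v$ points from $c$ to $\mu$, as a combination of averages over the inliers. Each average is short in the norm $\|\cdot\|_{\Omega^{-1}}$, and the coefficients decay like $\|c-\mu\|_2^{-r}$. Theorem~\ref{thm:spike} says that $v^{\otimes m}$ cannot be very short, so $\|c-\mu\|_2$ cannot be large.

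\begin{proof}
Write $\mu-c=Rv$ with $v$ a unit vector. We may assume $R\ge1$. Let $S$ be the representative set. By~\eqref{eq:basic} and $n\ge d$, we have $S\subseteq T_c$. Take $s$ and $\Omega$ from the last iteration, and abbreviate $\|\cdot\|_{\Omega^{-1}}$ to $\|\cdot\|_*$. Since $\Omega\succeq I$, we have $\|\cdot\|_*\le\|\cdot\|_2$. The stopping rule and Theorem~\ref{thm:spike} give
\begin{equation}\label{eq:long}
\|v^{\otimes m}\|_*\ge d^{-m/(2\ell)}/\sqrt6.
\end{equation}

\emph{Averages over the inliers are short.}
Let $b=(2+\|c-\mu\|_\nu)^m/\sqrt\alpha$, and for $0\le j\le m$ let
\[
M_j=\Sym\bigl(v^{\otimes(m-j)}\otimes\E_S[(x-c)^{\otimes j}]\bigr).
\]
We claim that $\|M_j\|_*\le b$. We have $\phi_u(x)^{1/(2m)}\le1+|u\cdot(x-\mu)|+|u\cdot(\mu-c)|$. Minkowski's inequality over $x\in S$ and $u\sim\nu$, together with~\eqref{eq:basic}, therefore gives
\[
\E_S[s(x)]\le(2+\|c-\mu\|_\nu)^{2m}=\alpha b^2.
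\]
Next, $Q_x$ dominates both $vv^T$ and $(x-c)(x-c)^T$. So if $Y$ is a tensor product of $m$ vectors, each equal to $v$ or to $x-c$, then $YY^T\preceq Q_x^{\otimes m}$. Item (b) and $|S|\ge\alpha n$ give $\E_S[Q_x^{\otimes m}/s(x)]\preceq\Omega/\alpha$. Thus, for every tensor $A$ with $A^T\Omega A\le1$, Cauchy--Schwarz yields
\[
M_j\cdot A\le\E_S\Bigl[\sqrt{A^TQ_x^{\otimes m}A}\Bigr]
\le\sqrt{\E_S[s(x)]}\ \sqrt{\E_S\bigl[A^TQ_x^{\otimes m}A/s(x)\bigr]}\le b.
\]
This proves the claim. We now show, separately in the two cases, that
\begin{equation}\label{eq:short}
\|v^{\otimes m}\|_*\le3^{r-1}bR^{-r}+2^m\eta.
\end{equation}

\emph{Known covariance.}
Let $e=\E_S[x-\mu]$ and $F=\E_S[(x-\mu)^{\otimes2}]-\Sigma$. Then
\[
R^2\,v\otimes v=M_2-\Sigma-F-R\,(v\otimes e+e\otimes v).
\]
As a tensor, $\Sigma$ is the average of $(\Sigma^{1/2}z)^{\otimes2}$ over $z\in\mathcal Z$. By item (c) and Cauchy--Schwarz, $\|\Sigma\|_*\le1$. By Definition~\ref{def:rep}, $\|F\|_*\le\alpha^{-1/2}$ and $\|e\|_2\le\eta$. Both $1$ and $\alpha^{-1/2}$ are at most $b$, so $\|v\otimes v\|_*\le3bR^{-2}+2\eta$. This gives~\eqref{eq:short}.

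\emph{Symmetric case.}
Let $\kappa=\int_0^1(1-y^2)^{r-1}dy\ge\int_0^1(1-y)^{r-1}dy=1/r$, and consider the odd polynomial
\[
q(z)=\frac1\kappa\int_0^z(1-y^2)^{r-1}dy=\sum_{j\text{ odd},\ j\le m}q_jz^j.
\]
Its coefficients satisfy $\sum_j|q_j|\le r2^{r-1}\le2^m$. Moreover,
\begin{equation}\label{eq:poly}
1-q(1-z)=\frac1\kappa\int_0^z\bigl(y(2-y)\bigr)^{r-1}dy=\sum_{j=r}^mp_jz^j,
\end{equation}
with $\sum_j|p_j|\le r\int_0^1(y(2+y))^{r-1}dy\le3^{r-1}$. Homogenizing~\eqref{eq:poly} gives, for all reals $a$ and $z$,
\[
a^m=\sum_{j=r}^mp_j\,a^{m-j}z^j+\sum_{j\text{ odd},\ j\le m}q_j\,a^{m-j}(a-z)^j.
\]
For $u\in\R^d$, substitute $a=u\cdot v$ and $z=u\cdot(x-c)/R$, so that $a-z=u\cdot(\mu-x)/R$. Average over $x\in S$. A symmetric tensor is determined by its inner products with all $u^{\otimes m}$, so
\[
v^{\otimes m}=\sum_{j=r}^mp_jR^{-j}M_j+\sum_{j\text{ odd},\ j\le m}q_jR^{-j}\,\Sym\bigl(v^{\otimes(m-j)}\otimes\E_S[(\mu-x)^{\otimes j}]\bigr).
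\]
In the norm $\|\cdot\|_*$, the first sum is at most $3^{r-1}bR^{-r}$. By Definition~\ref{def:rep}(ii), the second is at most $2^m\eta$. This gives~\eqref{eq:short}.

\emph{Conclusion.}
We have $2^m\eta=d^{-m/2}/5\le d^{-m/(2\ell)}/5$ and $1/\sqrt6\ge2/5$. So~\eqref{eq:long} and~\eqref{eq:short} imply
\[
R^r\le5\cdot3^{r-1}\,d^{m/(2\ell)}\,(2+\|c-\mu\|_\nu)^m\,\alpha^{-1/2}.
\]
Take $r$-th roots, using $m\le2r$ and $5\cdot3^{r-1}\le4^r$.
\end{proof}

\subsection{Main Algorithm}\label{sec:main}

By Lemma~\ref{lem:test}, it remains to find a point $c$ that is close to $\mu$ in the seminorm computed for $c$ itself. We search a forest whose nodes are pairs $(c,w)$, where $w:T\to(0,1]$ and $w(X)=\sum_{x\in X}w(x)$. The weights $w$ serve only to vote on the next move. \textsc{Reweight} always receives all of $T$.

\algbox{
\textbf{Algorithm} \textsc{List-Decode}

Input: $T\subset\R^d$, $0<\alpha<1/2$, and $\ell$ (and $\Sigma$ in the known covariance case)
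\begin{enumerate}[1.]
\item For each $c\in T$, create a root $(c,w)$ with $w\equiv1$.
\item Expand every node $(c,w)$ of depth less than $d$ as follows.
\begin{enumerate}[(a)]
\item Let $\nu=\textsc{Reweight}(T,c,\ell)$. For $y\in T$, let $\mathcal B(y)=\{x\in T:\|x-y\|_\nu\le3\}$ and
\[
g(y)=\frac{\E_{u\sim\nu}[(u\cdot(y-c))^{2m-1}u]}{\|y-c\|_\nu^{2m-1}},
\]
with $g(y)=0$ if the denominator vanishes.
\item Choose $y_0\in T$ maximizing $w(\mathcal B(y_0))$. Create the \emph{default} child $(c+g(y_0),w)$.
\item For each $y\in T$, create the \emph{alternative} child $(c+g(y),w')$, where $w'=w$ on $\mathcal B(y)$ and $w'=w/2$ elsewhere. Discard it if the path to it has more than $3\lg(1/\alpha)$ alternative steps.
\end{enumerate}
\item Let $\mathcal L$ be the set of points $c$ at all nodes. Reduce $\mathcal L$ using Lemma~\ref{lem:reduce} with $\beta=1200\,d^{1/\ell}\alpha^{-1/(2r)}$, and output the result.
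\end{enumerate}
}

We first show that a node that is not yet accurate has a child that makes progress.

\begin{lemma}\label{lem:step}
Let $S\subseteq T$ be representative for $\mu$, and let $(c,w)$ be an expanded node with $\|c-\mu\|_\nu>15$. Before discarding, it has a child $(c',w')$ with $\|c'-\mu\|_2^2\le\|c-\mu\|_2^2-1$ such that either
\begin{enumerate}[(a)]
\item it is the default child, or
\item $w'(T)\le\frac34w(T)$, and at most $|S|/16$ points of $S$ had their weights halved.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any $y\in T$ with $\|y-\mu\|_\nu\le7$. Then $\|y-c\|_\nu>8$. By H\"older's inequality, $|g(y)\cdot z|\le\|z\|_\nu\le\|z\|_2$ for all $z$, so $\|g(y)\|_2\le1$. Also $g(y)\cdot(y-c)=\|y-c\|_\nu$. Hence $g(y)\cdot(\mu-c)\ge8-7=1$, and
\[
\|c+g(y)-\mu\|_2^2\le\|c-\mu\|_2^2-2+1.
\]
It remains to find such a $y$ whose child satisfies (a) or (b).

By~\eqref{eq:basic}, some $y_1\in S$ has $\|y_1-\mu\|_\nu\le1$. If $\mathcal B(y_0)$ meets $\mathcal B(y_1)$, then $\|y_0-\mu\|_\nu\le7$ and we take the default child. Otherwise the two sets are disjoint, and the choice of $y_0$ gives $w(\mathcal B(y_1))\le w(T)/2$. We take the alternative child for $y_1$. It halves at least half of the total weight, so $w'(T)\le\frac34w(T)$. A point outside $\mathcal B(y_1)$ has $\|x-\mu\|_\nu>2$. By~\eqref{eq:basic} and Markov's inequality, such points form at most a $2^{-2m}\le1/16$ fraction of $S$.
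\end{proof}

\begin{lemma}\label{lem:path}
If $T$ is $\alpha$-good for $\mu$, then $\mathcal L$ contains a point within distance $\beta$ of $\mu$.
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, some root has $\|c-\mu\|_2^2\le d$. Starting there, follow the children given by Lemma~\ref{lem:step} for as long as that lemma applies.

None of these children is discarded. Indeed, after $a$ alternative steps, the points of $S$ have been halved at most $a/16$ times on average. By convexity,
\[
\alpha n\,2^{-a/16}\le w(S)\le w(T)\le(3/4)^an.
\]
Since $\lg(4/3)-1/16>1/3$, this forces $a\le3\lg(1/\alpha)$.

At depth $i$ on this path we have $\|c-\mu\|_2^2\le d-i$. If the path reaches depth $d$, then $c=\mu$. Otherwise it stops at a node with $\|c-\mu\|_\nu\le15$ and $\|c-\mu\|_2\le\sqrt d$. There Lemma~\ref{lem:test} gives $\|c-\mu\|_2\le4\cdot17^2\,d^{1/\ell}\alpha^{-1/(2r)}\le\beta$.
\end{proof}

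By Lemmas~\ref{lem:path} and~\ref{lem:reduce}, the output has at most $2/\alpha$ elements and error at most $3\beta+2(10/\alpha)^{1/(2m)}$. This is $O(\beta)$, since $m\ge r$.

\subsection{Runtime Analysis}\label{sec:time}

\begin{lemma}
\textsc{List-Decode} runs in time $n^{O(m^{\ell-1}+m+\log(1/\alpha))}$.
\end{lemma}

\begin{proof}
Let $K=m^{\ell-1}$. Every call to \textsc{HeavyDirection} has $N=O(n+d^2)=O(n^2)$. It forms $\Omega$ and $\ln\Omega$, which have $d^m$ rows, and the matrices $\rho_i$, which have at most $d^K$ rows. It then computes at most $\ell KN^K$ matrices $B_{i,J}$ and evaluates $h$ at their eigenvectors. This takes time $n^{O(K+m)}$. By Lemma~\ref{lem:stop}, \textsc{Reweight} makes $n^{O(m)}$ such calls.

A node is determined by its root, its depth, and the position and point $y$ of each alternative step leading to it. So there are at most $n(d+1)(dn+1)^{3\lg(1/\alpha)}=n^{O(\log(1/\alpha))}$ nodes. The final reduction takes time polynomial in $n$ and $|\mathcal L|$.
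\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

For distributions with known covariance or central symmetry, a moment bound alone suffices to go polynomially below the error $\alpha^{-1/2}$, in time $2^{\tilde O(d^\gamma)}$ for every $\gamma>0$. The algorithm never certifies the bound. It uses the bound only along explicit directions that it has found.

Three questions remain. First, can the structural assumptions be dropped? They are used only in~\eqref{eq:short}. Without them, the averages $M_j$ contain unknown terms that are small in every direction but may be large in Frobenius norm, and we do not know how to cancel these terms. Second, can the exponent $2/(t+2)$ in Theorem~\ref{thm:sym} be lowered to $1/t$? Third, is polynomial or quasi-polynomial time possible?

\appendix

\section{Efficient List Size Reduction}\label{app:reduce}

This reduction adapts those of~\cite{DKS18,DKK20}.

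\begin{lemma}\label{lem:reduce}
Given $T$, $\alpha$, a finite set $\mathcal L\subset\R^d$ and $\beta>0$, one can find in time $\poly(n,d,|\mathcal L|)$ a subset $\mathcal L'$ of size at most $2/\alpha$ with the following property. If $T$ is $\alpha$-good for $\mu$ and $\mathcal L$ has a point within $\beta$ of $\mu$, then $\mathcal L'$ has a point within $3\beta+2(10/\alpha)^{1/(2m)}$ of $\mu$.
\end{lemma}

\begin{proof}
Let $\beta'=\beta+(10/\alpha)^{1/(2m)}$. Call $c\in\mathcal L$ \emph{supported} if there is $w_c:T\to[0,1]$ with $w_c(T)\ge\alpha n$ and
\[
w_c\bigl(\{x:|u\cdot(x-c)|>\beta'\}\bigr)\le\tfrac{\alpha}{10}\,w_c(T)
\]
for every unit vector $u$ pointing from $c$ to another element of $\mathcal L$. This is a linear feasibility problem. Let $\mathcal L'$ be a maximal set of supported points at pairwise distances greater than $2\beta'$.

If $\|c-\mu\|_2\le\beta$, then the indicator of the representative set supports $c$, by Markov's inequality. By maximality, $\mathcal L'$ then has a point within $\beta+2\beta'$ of $\mu$.

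Suppose that $\mathcal L'$ has at least $k=\lceil2/\alpha\rceil$ elements, and keep $k$ of them. For two of them, $c$ and $c'$, the projection of any point onto the line through them is more than $\beta'$ from at least one of the two. Hence $\sum_x\min(w_c(x),w_{c'}(x))\le\frac\alpha{10}(w_c(T)+w_{c'}(T))$. Nonnegative numbers satisfy $\max_ia_i\ge\sum_ia_i-\sum_{i<j}\min(a_i,a_j)$. Applying this to the weights at each $x\in T$ and summing gives
\[
n\ge\Bigl(1-\frac{\alpha(k-1)}{10}\Bigr)\sum_cw_c(T)\ge\frac45\cdot2n,
\]
a contradiction.
\end{proof}

\section{Optimality of the Error in Theorem~\ref{thm:cov}}\label{app:lower}

The lower bound of order $\alpha^{-1/4}$ for bounded fourth moments is due to~\cite{DKS18}. We check that it persists when the covariance is exactly the identity.

Let $a=2\alpha\le1/16$ and $R=a^{-1/4}$. Let $U_+$ and $U_-$ be uniform on $\{R\pm1\}$ and $\{-R\pm1\}$. Let $p=aU_++aU_-+(1-2a)U_0$, where $U_0$ is uniform on $\{\pm b\}$ and $b\in(0,1)$ is chosen so that $p$ has variance one. This is possible because $2a(R^2+1)\le5/8$. The fourth moment of $p$ is at most $2a(R^4+6R^2+1)+1\le7$.

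Let $D_j$ be the product distribution with $U_+$ in coordinate $j$ and $p$ in the other coordinates. It has mean $Re_j$, identity covariance and $(4,2)$-bounded moments, and $p^{\otimes d}\ge aD_j$. Thus, for every $j$, a sample of size $n$ from $p^{\otimes d}$ is within total variation distance $e^{-\Omega(\alpha n)}$ of a legal input for $D_j$. No vector is at distance less than $R/\sqrt2$ from two of the means $Re_j$. So if $\alpha n$ is a large enough constant or more, any algorithm that has error below $R/\sqrt2$ with probability $2/3$ must output at least $d/2$ vectors in expectation on this sample.

\end{document}
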